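# The Logarithmic Price of Gaussian Radial Basis Function Regularization for Deconvolution on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization with the periodized Gaussian kernel is known to be rate optimal for periodic linear inverse problems. We determine what the ordinary Gaussian kernel achieves on an interval when its width and the regularization parameter are both given their best nonrandom values. We consider deconvolution in white noise with a filter of integer order $\beta\ge1$ whose transfer function is the reciprocal of a polynomial with real zeros, such as a Laplace or gamma filter. Over a Sobolev ball of order $\alpha$, the minimax rate is attained if and only if $\alpha<1/2$. For $\alpha>1/2$ the best risk exceeds it by a factor of exact order $(\log 1/\epsilon)^{(4\beta^2-1)/(2\alpha+2\beta+1)}$, where $\epsilon$ is the noise level. For $\alpha=1/2$ the logarithm becomes an iterated logarithm. The logarithmic loss persists for periodic signals when $\alpha>2\beta$, and it occurs in plug-in derivative estimation for every $\alpha>0$. The same rates hold for integrable inverse multiquadrics.

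**Keywords:** Boundary effect, deconvolution, Gaussian kernel, lower bound, radial basis function, regularization.

## 1 Introduction

Radial basis function regularization estimates a function by minimizing a measure of fit plus a multiple $\lambda$ of the squared norm in the reproducing kernel Hilbert space of a kernel $\Phi(x-y)$. The Gaussian kernel is the most common choice, and one argument for it is that a single kernel serves for signals of any smoothness. Lin and Brown (2004) proved this for direct estimation of a periodic function. Valencia and Yuan (2011) extended it to inverse problems. For an operator with singular values of order $k^{-\beta}$ and a Sobolev ball of order $\alpha$, they obtained the minimax rate $\epsilon^{4\alpha/(2\alpha+2\beta+1)}$ for all $\alpha>1/2$ and $\beta>0$.

Their analysis uses the periodized kernel, which is diagonal in the singular basis of the operator. In practice the kernel is rarely periodized, and its width $h$ is tuned together with $\lambda$. One might expect the second parameter to compensate for the lack of periodicity.

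We show that it does not. For a standard family of deconvolution problems on an interval, we find the exact order of the maximum risk minimized over all nonrandom $(\lambda,h)$. It exceeds the minimax rate by a power of $\log(1/\epsilon)$ throughout the range $\alpha>1/2$. When $\alpha>2\beta$ this happens even for periodic signals. In that case the data and the parameter space are those of Valencia and Yuan (2011), and only the periodization of the kernel is omitted.

Earlier work on the ordinary Gaussian kernel consists mainly of upper bounds. For direct regression, Eberts and Steinwart (2013) obtain nearly optimal rates with a shrinking width, and Lin and Reimherr (2025) obtain optimal rates with a fixed width. Plug-in derivative estimates are studied by Liu and Li (2023). The closest result is that of Hou and Li (2026, Section 7). They bound the derivative risk of Gaussian kernel ridge regression over Hölder classes by the optimal power of the sample size times a logarithmic factor, and they do not establish whether their logarithmic exponent is optimal. For Sobolev classes, integrated loss and white noise, we show that a logarithmic factor is unavoidable and identify its exponent. The theory for noncommuting operators in Gugushvili, van der Vaart and Yan (2020) and Agapiou and Mathé (2021) uses priors tied to a smoothness scale or to the operator, and does not give these rates.

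Several of our ingredients are classical. Boundary bias of smoothing splines, including in deconvolution, was analyzed by Rice and Rosenblatt (1983). Canuto and Quarteroni (1982) showed that least squares projection onto polynomials of degree $m$ loses a factor $m^{\beta-1/2}$ in the $\beta$th derivative. The same exponent appears here, with a logarithm in place of $m$. Our lower bound uses a resolvent identity and a sum rule from the theory of Krein (1955); see Denisov (2006). The sum rule is a form of the sensitivity integral of Bode (1945). We also use a multiplier argument of Rellich–Pohozaev type. Our variance bound, like the bound of Hou and Li (2026), uses local polynomial approximation.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2 Radial Basis Function Regularization on an Interval

Write $\tilde f(\omega)=\int f(t)e^{-i\omega t}dt$ and $D=d/dt$. The norms of $\mathcal L_2(0,1)$, $H^k(0,1)$ and $H^k(\mathbb R)$ are $\|\cdot\|$, $\|\cdot\|_k$ and $\|\cdot\|_{k,\mathbb R}$. The relation $x\lesssim y$ means $x\le Cy$ with $C$ free of $\epsilon$, $\lambda$ and $h$, and $x\sim y$ means $x\lesssim y\lesssim x$.

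### 2.1 Deconvolution model

We observe
$$dY(t)=(a*f_0)(t)\,dt+\epsilon\,dW(t),\qquad t\in[0,1],\tag{1}$$
where $W$ is a standard Brownian motion and
$$\tilde a(\omega)=1/P(i\omega),\qquad P(z)=\prod_{j=1}^{\beta}(1+\tau_jz),\qquad \tau_j\in\mathbb R\setminus\{0\},\quad\beta\ge1.\tag{2}$$
Exponential, Laplace and integer-shape gamma densities have this form. Since $f_0=P(D)(a*f_0)$, the signal is identifiable on $[0,1]$, and the problem is mildly ill-posed of degree $\beta$.

### 2.2 Parameter spaces

For $\alpha>0$, let $\mathcal S^\alpha$ be the unit ball of $H^\alpha(\mathbb R)$. Let $\mathcal S^\alpha_{\rm per}$ be the unit ball of the Sobolev space of order $\alpha$ of functions with period one. For both classes the minimax risk under the loss $\|\hat f-f_0\|^2$ has the usual order $\epsilon^{4\alpha/(2\alpha+2\beta+1)}$ (see, e.g., Cavalier (2008)).

### 2.3 Radial basis function regularization

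We assume that $\tilde\Phi$ is even, is nonincreasing on $[0,\infty)$, and satisfies
$$c_1e^{-c_2|\omega|^p}\le\tilde\Phi(\omega)\le c_3e^{-c_4|\omega|^p}\tag{3}$$
for some positive $p,c_1,\dots,c_4$. The Gaussian kernel has $p=2$. The inverse multiquadrics $(1+r^2)^{-\nu}$ with $\nu>1/2$ have $p=1$.

The kernel $h^{-1}\Phi(\cdot/h)$ has squared norm $J_h(f)=(2\pi)^{-1}\int|\tilde f(\omega)|^2/\tilde\Phi(h\omega)\,d\omega$. The estimator is
$$\hat f_{\lambda,h}=\arg\min_f\left\{\|Y-a*f\|^2+\lambda J_h(f)\right\},\tag{4}$$
where $\|Y-v\|^2$ stands for $\|v\|^2-2\int_0^1v\,dY$. Its best risk over a class $\mathcal F$ is
$$\mathcal R(\mathcal F)=\inf_{\lambda>0,\ h>0}\ \sup_{f_0\in\mathcal F}\mathbb E\|\hat f_{\lambda,h}-f_0\|^2 .$$

## 3 Main Results

All statements are for $\epsilon\to0$. Put
$$\zeta=\frac{4\beta^2-1}{2\alpha+2\beta+1}.$$

**Theorem 1** *Assume (1)–(3).*

*(a) (Rough signals) If $0<\alpha<1/2$, then*
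$$\mathcal R(\mathcal S^\alpha)\sim\epsilon^{\frac{4\alpha}{2\alpha+2\beta+1}}.$$

*(b) (Critical smoothness) If $\alpha=1/2$, then*
$$\mathcal R(\mathcal S^\alpha)\sim\epsilon^{\frac{4\alpha}{2\alpha+2\beta+1}}\left(\log\log\frac1\epsilon\right)^{\zeta}.$$

*(c) (Smooth signals) If $\alpha>1/2$, then*
$$\mathcal R(\mathcal S^\alpha)\sim\epsilon^{\frac{4\alpha}{2\alpha+2\beta+1}}\left(\log\frac1\epsilon\right)^{\zeta}.$$

The loss does not depend on $p$, so passing from the Gaussian kernel to an inverse multiquadric does not reduce it. For Laplace deconvolution with $\alpha=2$, the best risk has order $\epsilon^{8/9}(\log1/\epsilon)^{5/3}$. Tuning parameters that attain the rates are given in (16).

The proof explains the loss as follows. To reproduce a smooth signal up to the endpoints, the estimator must cut off sharply between the frequencies it keeps and those it discards. A sharp cutoff forces its equivalent kernel to be large at the endpoints. This in turn amplifies the bias caused by components of the signal near the cutoff frequency.

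These components can be placed strictly inside the interval, which leads to the next result.

**Theorem 2** *Assume (1)–(3) and $\alpha>2\beta$. Then*
$$\mathcal R(\mathcal S^\alpha_{\rm per})\sim\epsilon^{\frac{4\alpha}{2\alpha+2\beta+1}}\left(\log\frac1\epsilon\right)^{\zeta}.$$
*The same holds for the class $\mathcal S^\alpha\cap C_c^\infty(0,1)$.*

For periodic $f_0$, model (1) is diagonal in the trigonometric basis, with singular values of order $k^{-\beta}$. The periodized Gaussian kernel is then rate optimal by Theorem 1(a) of Valencia and Yuan (2011). Theorem 2 shows that periodization is essential to that conclusion.

Finally, consider direct observations $dY=u_0\,dt+\epsilon\,dW$ on $[0,1]$. Let $\hat u_{\lambda,h}$ minimize $\|Y-v\|^2+\lambda J_h(v)$. This is also the posterior mean under a rescaled stationary Gaussian process prior.

**Theorem 3** *Assume (3). For every integer $\beta\ge1$ and every $\alpha>0$,*
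$$\inf_{\lambda>0,\ h>0}\ \sup_{u_0\in\mathcal S^{\alpha+\beta}}\mathbb E\big\|\hat u_{\lambda,h}^{(\beta)}-u_0^{(\beta)}\big\|^2\sim\epsilon^{\frac{4\alpha}{2\alpha+2\beta+1}}\left(\log\frac1\epsilon\right)^{\zeta}.$$

In these theorems $(\lambda,h)$ may depend on $\epsilon$, the operator and the parameter space, but not on the data. We make no claim about data-driven choices, or about the exact rate for periodic signals when $1/2\le\alpha\le2\beta$. Table 1 collects the results.

| Problem | Smoothness | Order of best risk divided by minimax rate |
|---|---|---|
| Deconvolution | $\alpha<1/2$ | $1$ |
| Deconvolution | $\alpha=1/2$ | $(\log\log1/\epsilon)^\zeta$ |
| Deconvolution | $\alpha>1/2$ | $(\log1/\epsilon)^\zeta$ |
| Deconvolution, periodic signal | $\alpha>2\beta$ | $(\log1/\epsilon)^\zeta$ |
| Derivative of order $\beta$ | $\alpha>0$ | $(\log1/\epsilon)^\zeta$ |

Table 1: Efficiency of regularization with a kernel satisfying (3), for the best nonrandom $\lambda$ and $h$.

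## 4 Risk Analysis of Radial Basis Function Regularization

We treat the three theorems together. For deconvolution, set $u=a*f_0$, $P_0=P$ and $\beta_0=\beta$. For derivative estimation, set $u=u_0$, $P(z)=z^\beta$, $P_0=1$ and $\beta_0=0$. Let $\sigma=\alpha+\beta$ and
$$s(\omega)=\frac{\tilde\Phi(h\omega)}{\lambda|P_0(i\omega)|^2},\qquad N(v)=\frac1{2\pi}\int\frac{|\tilde v|^2}{s}.$$
The function $s$ is even and nonincreasing on $[0,\infty)$. In both problems the estimator is $P(D)\hat v$, where $\hat v$ minimizes $\|Y-v\|^2+N(v)$.

Let $K$ be the smooth even function with $\tilde K=s$. We use the same letter for the operator on $\mathcal L_2(0,1)$ with kernel $K(x-t)$. Put
$$E=(I+K)^{-1},\qquad H=I-E,\qquad \Gamma_x=E\,K(\cdot-x).$$
Then $(Hu)(x)=\langle\Gamma_x,u\rangle$ and $\hat v(x)=\int_0^1\Gamma_x\,dY$. The variance and the maximum bias are measured by
$$\mathcal V=\epsilon^2\|P(D)H\|_{HS}^2,\qquad \mathcal B=\sup_{\|u\|_{\sigma,\mathbb R}\le1}\|P(D)Eu\|.$$
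Let $\mathcal B_0$ be the same supremum restricted to $u\in C_c^\infty(0,1)$.

The maximum risk in Theorems 1 and 3 has order $\mathcal B^2+\mathcal V$. In Theorem 2 it lies, up to constants, between $\mathcal B_0^2+\mathcal V$ and $\mathcal B^2+\mathcal V$. Indeed, if $u\in C_c^\infty(0,1)$, then $P(D)u$ and its periodic extension both generate data with drift $u$. Conversely, a periodic drift can be cut off smoothly outside $[0,1]$.

We write $Q(u)=\langle u,Eu\rangle=\min_v\{\|u-v\|^2+N(v)\}$. Then $\|Eu\|^2\le Q(u)\le\|u\|^2$, and
$$\frac{\|u\|^4}{\|u\|^2+\langle u,Ku\rangle}\le Q(u)\le\frac1{2\pi}\int\frac{|\tilde u|^2}{1+s}.\tag{5}$$
The first inequality is Cauchy–Schwarz. The second holds for any extension of $u$ to the line, by taking $\tilde v=\tilde us/(1+s)$.

### 4.1 Behavior at the endpoints

For $i=0,1$, let $b_i(u)=(Eu)(i)=u(i)-\langle\Gamma_i,u\rangle$ be the residual at an endpoint. The reflection $t\mapsto1-t$ commutes with $E$ and exchanges the two endpoints.

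**Lemma 1** *For $u\in H^1(0,1)$,*
$$(Eu)'=Eu'+b_1(u)\Gamma_1-b_0(u)\Gamma_0,\tag{6}$$
$$2\langle u',Eu\rangle=b_1(u)^2-b_0(u)^2,\tag{7}$$
$$b_1(u)^2\le Q(u)+2Q(u)^{1/2}Q(tu')^{1/2}.\tag{8}$$
*Inequality (8) also holds for $b_0$, with $1-t$ in place of $t$.*

*Proof.* Let $r=Eu$, so that $u=r+Kr$. Integration by parts gives $(Kr)'=Kr'-K(\cdot-1)r(1)+K(\cdot)r(0)$, and (6) follows on applying $E$. To obtain (7), take the inner product of (6) with $u$, integrate by parts on the left, and use $\langle\Gamma_i,u\rangle=u(i)-r(i)$.

Since $K'$ is odd,
$$2\langle tu',r\rangle=r(1)^2-\|r\|^2+\iint(x-t)K'(x-t)r(x)r(t)\,dx\,dt.$$
The function $\varrho K(\varrho\,\cdot)$ has Fourier transform $s(\omega/\varrho)$, which is nondecreasing in $\varrho$. Its derivative at $\varrho=1$, namely $K(t)+tK'(t)$, is therefore positive semidefinite. Hence the double integral is at least $-\langle r,Kr\rangle$, and $r(1)^2\le Q(u)+2\langle tu',Eu\rangle$. The Cauchy–Schwarz inequality for $Q$ gives (8). ∎

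We record three consequences. First, by (8) and the trace inequality,
$$b_i(u)^2\lesssim Q(u)^{1/2}\|u\|_1,\qquad\langle\Gamma_i,u\rangle^2\lesssim\|u\|\,\|u\|_1.\tag{9}$$

Second, define
$$S(z)=1-\int_0^1\Gamma_0(t)e^{izt}dt,\qquad\mathcal I(w)=\int_{-w}^w|S(\omega)|^2d\omega.$$
Then $b_0(u)=(2\pi)^{-1}\int\tilde uS$, and $b_1$ has a symbol of the same modulus. Thus $\mathcal I(w)/2\pi$ is the supremum of $b_i(u)^2$ over real $u$ with unit norm in $\mathcal L_2(\mathbb R)$ and spectrum in $[-w,w]$. By (5) and (8),
$$\mathcal I(w)\le6\pi\max(1,w)\,(1+s(w))^{-1/2}.\tag{10}$$

Third, let $\varphi\in C_c^\infty(\mathbb R)$ and $\varphi_\tau=\varphi(\cdot-\tau)$. Integrating (7) over translations and using Plancherel's identity, we get
$$Q(\varphi_\tau)=\int_{-\infty}^\tau\left\{b_0(\varphi_x)^2-b_1(\varphi_x)^2\right\}dx,\qquad\int_{\mathbb R}b_i(\varphi_x)^2dx=\frac1{2\pi}\int|S|^2|\tilde\varphi|^2.\tag{11}$$

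The next lemma shows that if $S$ is very small on a band of frequencies, then $\Gamma_0$ is large.

**Lemma 2** *(a) If $G=x\Gamma_1-y\Gamma_0$ with $\max(|x|,|y|)=1$, then $\|G\|_{\beta-1}\gtrsim\|G\|^{2\beta-1}$.*

*(b) If $\mathcal I(w)\le we^{-X}$ with $w\ge1$ and $X\ge2$, then*
$$\|\Gamma_0\|^2\ge\frac{wX}{2\pi},\qquad\log|S(iy)|\le C-\frac{wX}{2\pi y}\quad\text{for }y\ge w.$$

*Proof.* (a) The claim is trivial for $\beta=1$. By (9),
$$\|G\|^2=x\langle\Gamma_1,G\rangle-y\langle\Gamma_0,G\rangle\lesssim(\|G\|\,\|G\|_1)^{1/2},$$
so $\|G\|^3\lesssim\|G\|_1$. Now use $\|G\|_1\lesssim\|G\|^{1-1/j}\|G\|_j^{1/j}$ with $j=\beta-1$.

(b) The function $F=Se^{1-S}$ is entire and bounded in the closed upper half-plane. There $1-S(z)=O(1/|z|)$, so $F(z)=1+O(|z|^{-2})$. By subharmonicity,
$$\pi y\log|F(iy)|\le\int\frac{y^2}{\omega^2+y^2}\log|F(\omega)|\,d\omega.$$
Letting $y\to\infty$ gives $\int\log|F|\ge0$. Since $|1-S|^2=|S|^2-1-\log|S|^2+2\log|F|$, we obtain
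$$2\pi\|\Gamma_0\|^2=\int|1-S|^2\ge\int\left(|S|^2-1-\log|S|^2\right).$$
The last integrand is nonnegative, and Jensen's inequality gives $\int_{-w}^w\log|S|\le-wX$. Restricting the integral to $[-w,w]$ bounds it below by $2wX-2w\ge wX$.

For the second claim, bound $\log|S(iy)|$ by the Poisson integral of $\log|S|$. The positive part contributes at most a constant, by (10) and $\log^+|S|\le|S|^2$. The negative part has mass at least $wX$ on $[-w,w]$, where the Poisson kernel is at least $1/(2\pi y)$. ∎

Finally, we connect the endpoint residuals to the bias. We use the standard inequalities
$$\|r\|_\beta\lesssim\|P(D)r\|+\|r\|,\qquad\|r\|_{\beta-1}\lesssim x^{-1}\|r\|_\beta+x^{\beta-1}\|r\|\quad(x\ge1).$$
Apply them to $Eu$ and $Eu'$ in (6). If $\|u\|_{\sigma,\mathbb R}\le U$ and $\|u'\|_{\sigma,\mathbb R}\le xU$, they give
$$\|b_1(u)\Gamma_1-b_0(u)\Gamma_0\|_{\beta-1}\lesssim\mathcal BU+\|Eu\|+x^{\beta-1}\|Eu'\|.\tag{12}$$
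When $u\in C_c^\infty(0,1)$, we may replace $\mathcal B$ by $\mathcal B_0$.

### 4.2 Upper bounds

Define $\ell(x)$ to be $1$ in Theorem 1(a), $\log\log x$ in Theorem 1(b), and $\log x$ in all other cases. We shall show that for every large $n$ there are $\lambda$ and $h$ with
$$\mathcal B\lesssim n^{-\alpha}\ell(n)^{\beta-1/2},\tag{13}$$
$$\mathcal V\lesssim\epsilon^2n^{2\beta+1}.\tag{14}$$
Sums over $w$ below run over $w=1,2,4,\dots$. Let
$$Z=\sum_{w\le n}(n/w)^{2\sigma-1-2\beta_0},\qquad L=\log(e+Z).\tag{15}$$
In every case $L\sim\ell(n)$. We take
$$h=(L/c_2)^{1/p}/n,\qquad\lambda=e^{-2L}n^{-2\beta_0}.\tag{16}$$
By (3), there are constants $\kappa\ge1$ and $c>0$ such that
$$\begin{aligned}s(\omega)&\gtrsim e^L\{n/(1+|\omega|)\}^{2\beta_0}&&\text{for }|\omega|\le n,\\ s(\omega)&\lesssim e^{2L}(n/|\omega|)^{2\beta_0}&&\text{for all }\omega\neq0,\\ s(\omega)&\lesssim\exp\{-c(|\omega|/n)^p\}&&\text{for }|\omega|\ge\kappa n.\end{aligned}\tag{17}$$

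#### 4.2.1 Variance

**Lemma 3** *There is $\delta\sim L/n$ such that the following holds. If $\|v\|^2+N(v)\le1$ and $0\le j\le\beta$, then $\|v\|_j\lesssim(nL)^j$ and*
$$|v^{(j)}(x)|^2\lesssim\begin{cases}(nL)^{2j+1}&x\in[0,1],\\ n^{2j+1}&x\in[\delta,1-\delta].\end{cases}$$

*Proof.* Let $m=\lceil L\rceil+2\beta+2$ and $\delta=1/\lceil2e^3\kappa n/m\rceil$. Write $v=v_1+v_2$, where $v_1$ carries the frequencies $|\omega|\le\kappa n$. By (17), in $\mathcal L_2(\mathbb R)$ the norm of $v_2^{(j)}$ is $O(n^j)$ for $j\le\beta+1$, and that of $v_1^{(m)}$ is $O(e^L(\kappa n)^m)$.

On an interval $\Delta$ of length $\delta$, let $T_\Delta$ be the Taylor polynomial of $v_1$ of degree $m-1$ at the left endpoint. For $j\le\beta+1$,
$$\|(v_1-T_\Delta)^{(j)}\|_{\mathcal L_2(\Delta)}\le\frac{\delta^{m-j}}{(m-j)!}\|v_1^{(m)}\|_{\mathcal L_2(\Delta)}\le(e^2\kappa n)^{j-m}\|v_1^{(m)}\|_{\mathcal L_2(\Delta)}.$$
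Since $2(m-j)\ge L$, any family of disjoint such intervals in $[0,1]$ satisfies
$$\sum_\Delta\|(v-T_\Delta)^{(j)}\|^2_{\mathcal L_2(\Delta)}\lesssim n^{2j},\qquad\sum_\Delta\|T_\Delta\|^2_{\mathcal L_2(\Delta)}\lesssim1.\tag{18}$$

We use two classical inequalities for polynomials $T$ of degree less than $m$ on $[-1,1]$:
$$\|T'\|_{\mathcal L_2}\le Cm^2\|T\|_{\mathcal L_2},\qquad|T^{(j)}(0)|^2\le C_jm^{2j+1}\|T\|^2_{\mathcal L_2}.$$
The first is in Hille, Szegő and Tamarkin (1937). The second holds because the $j$th derivative at $0$ of the $k$th orthonormal Legendre polynomial is $O(k^j)$ (Szegő (1975), (4.21.7) and Theorem 7.32.2).

Apply the first inequality on a partition of $[0,1]$. Since $m^2/\delta\sim nL$, it gives $\|v\|_j\lesssim(nL)^j$ for $j\le\beta+1$. The trace inequality then gives the bound on $[0,1]$.

For $x\in[\delta,1-\delta]$, center $\Delta$ at $x$. Since $m/\delta\sim n$, the second inequality gives $|T_\Delta^{(j)}(x)|^2\lesssim n^{2j+1}$. The remainder obeys the same bound, by (18) and the inequality $|g(x)|^2\lesssim n\|g\|^2_{\mathcal L_2(\Delta)}+n^{-1}\|g'\|^2_{\mathcal L_2(\Delta)}$. ∎

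For $z\in\mathcal L_2(0,1)$, the function $v=Hz$, extended to the line as $K*Ez$, satisfies $\|v\|^2+N(v)=\langle z,Hz\rangle\le\|z\|^2$. Lemma 3 therefore also bounds $\|\partial_x^j\Gamma_x\|^2$. Integrating over $x$ gives
$$\mathcal V\lesssim\epsilon^2\{n^{2\beta+1}+(L/n)(nL)^{2\beta+1}\}.$$
This proves (14), because $L\lesssim\log n$.

The function $\Gamma_x$, extended as $K(\cdot-x)-K*\Gamma_x$, represents evaluation at $x$ for the squared norm $\|v\|^2+N(v)$. By Lemma 3 its squared norm is $O(nL)$, and hence
$$\|\Gamma_i\|_j\lesssim(nL)^{j+1/2},\qquad i=0,1,\quad j\le\beta.\tag{19}$$

#### 4.2.2 Bias

Fix an integer $k>\sigma$. By (5), (17) and a Sobolev extension operator,
$$Q(v)\lesssim e^{-L}n^{-2\beta_0}\|v\|_{\beta_0}^2+n^{-2k}\|v\|_k^2.$$
Apply this to the two functions in (8), where $u$ has spectrum in $[-w,w]$. We obtain
$$\mathcal I(w)\lesssim w\{e^{-L}(w/n)^{2\beta_0}+(w/n)^{2k}\},\qquad1\le w\le n.$$
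For $w>n$ we have $\mathcal I(w)\lesssim w$ by (10).

Now let $\|u\|_{\sigma,\mathbb R}\le1$. For $j\le\beta-1$, the Cauchy–Schwarz inequality gives
$$b_i(u^{(j)})^2\lesssim\sum_ww^{2j-2\sigma}\mathcal I(w)\lesssim n^{2j+1-2\sigma}(1+e^{-L}Z)\lesssim n^{2j+1-2\sigma}.$$
For $j\le\beta$, (5) and (17) give
$$\|Eu^{(j)}\|^2\lesssim\sup_\omega\frac{(1+\omega^2)^{-\alpha}}{1+s(\omega)}\lesssim n^{-2\alpha}(1+e^{-L}Z)\lesssim n^{-2\alpha}.$$
Iterating (6), we have for $q\le\beta$
$$(Eu)^{(q)}=Eu^{(q)}+\sum_{j<q}\left\{b_1(u^{(j)})\Gamma_1^{(q-1-j)}-b_0(u^{(j)})\Gamma_0^{(q-1-j)}\right\}.$$
By (19), the $j$th summand has norm $O(n^{j+1/2-\sigma}(nL)^{q-j-1/2})=O(n^{-\alpha}L^{\beta-1/2})$. This proves (13).

### 4.3 Lower bounds

Now $\lambda$ and $h$ are arbitrary. Let $d$ be the number of eigenvalues of $K$ that are at least one. Let $V$ be the span of the corresponding eigenfunctions, and put $M=4(d+\beta)$.

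Fix $\phi\in C_c^\infty(0,1)$, symmetric about $1/2$, with $\|\phi\|=1$. Put $\varphi(t)=M^{1/2}\phi(Mt)$. The translates $\varphi_{j/M}$, $0\le j<M$, are orthonormal.

#### 4.3.1 Degrees of freedom

For every integer $k\ge\beta$ there is a subspace $\mathcal W_k\subset H^\beta(0,1)$, of codimension at most $k$, on which $\|P(D)r\|\gtrsim k^\beta\|r\|$. To obtain it, require $r$ to be orthogonal to the null space of $P(D)$. If $k\ge2\beta$, also require it to be orthogonal to the piecewise polynomials of degree less than $\beta$ on $\lfloor k/\beta\rfloor-1$ equal cells.

The span of the $\varphi_{j/M}$ contains a nonzero $u$ with $u\perp V$ and $Eu\in\mathcal W_{M/2}$, since these are fewer than $M$ conditions. For this $u$ we have $\|Eu\|\ge\|u\|/2$ and $\|u\|_{\sigma,\mathbb R}\lesssim M^\sigma\|u\|$.

On $V$ we have $H\ge1/2$. If $d\ge2\beta$, then $V\cap\mathcal W_{\lfloor d/2\rfloor}$ has dimension at least $d/2$. These two observations give
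$$\mathcal B_0\gtrsim M^{-\alpha},\qquad\mathcal V\gtrsim\epsilon^2M^{2\beta+1}\quad\text{if }d\ge2\beta.\tag{20}$$

#### 4.3.2 A sharp cutoff inflates the bias

**Lemma 4** *There is a constant $L_0$ with the following property. If $\mathcal I(w)\le we^{-X}$ for some $w\in[1,M]$, and $L:=wX/M\ge L_0$, then*
$$\mathcal B_0\gtrsim M^{-\alpha}L^{\beta-1/2}.$$

*Proof.* Note that $X\ge L$, so Lemma 2(b) applies once $L_0\ge2$.

We first show that translates overlapping the endpoint $0$ have small residuals. Let $g(y)=M^{-1/2}b_0(\varphi_{y/M})$. This function vanishes for $y\le-1$. By (10) and (11), applied to $\varphi$ and $\varphi'$, its norm in $H^1(\mathbb R)$ is bounded by a constant. For $x\in[1,2]$, Lemma 2(b) gives
$$\left|\int g(y)e^{-xy}dy\right|=M^{1/2}|S(iMx)\,\tilde\varphi(iMx)|\lesssim e^{-L/4\pi}.$$
Consider any sequence of such functions $g$ along which $L\to\infty$. Every weak limit in $H^1(\mathbb R)$ is supported in $[-1,\infty)$ and has a Laplace transform vanishing on $[1,2]$, so it is zero. By Rellich's theorem, $g\to0$ in $\mathcal L_2(-1,0)$. We can therefore choose $L_0$ so that
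$$\int_{-1/M}^0b_0(\varphi_x)^2dx\le\frac18.\tag{21}$$

Next, $H\le(I+\Pi)/2$, where $\Pi$ is the projection onto $V$. Thus $\sum_j\langle\varphi_{j/M},H\varphi_{j/M}\rangle\le3M/4$, and $Q(\varphi_{j/M})\ge1/4$ for some $j$. Put $b_\pm=b_0\pm b_1$. By (11) and (21),
$$\int_0^{1-1/M}|b_+(\varphi_x)\,b_-(\varphi_x)|\,dx\ge\frac18.$$
By (10) and (11), $\int_{\mathbb R}b_\pm(\varphi_x)^2dx\lesssim1$. The Cauchy–Schwarz inequality now gives $\int_0^{1-1/M}b_\pm(\varphi_x)^2dx\gtrsim1$ for both signs.

By the parallelogram law, we can choose the sign so that $G=\pm\Gamma_1-\Gamma_0$ satisfies $\|G\|^2\ge2\|\Gamma_0\|^2$. By Lemma 2, $\|G\|_{\beta-1}\gtrsim(ML)^{\beta-1/2}$. With this sign, define
$$u=M^{1/2}\int_0^{1-1/M}b_\pm(\varphi_x)\,\varphi_x\,dx.$$
Then $u\in C_c^\infty(0,1)$ and $u(1-t)=\pm u(t)$. It follows that $b_1(u)=\pm b_0(u)$ and $b_0(u)=b_\pm(u)/2\gtrsim M^{1/2}$. Also, $u$ is the convolution of $M^{1/2}\varphi$ with a function of bounded $\mathcal L_2$ norm, so $\|u\|_{k,\mathbb R}\lesssim M^k$ for each $k\ge0$.

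Inequality (12) with $x=M$ now yields
$$M^{1/2}(ML)^{\beta-1/2}\lesssim\mathcal B_0M^\sigma+M^\beta.$$
For $L_0$ large, the last term can be absorbed into the left side. ∎

It remains to verify the hypothesis of Lemma 4 with $L\gtrsim\ell(M)$, unless the bias is already large. From now on $M$ exceeds a sufficiently large constant. Put $m=d-1$ and $w_0=m/e^2$, so that $w_0\sim M$.

#### 4.3.3 The case $s(w_0)<1/4$

**Lemma 5** *If $s(w_0)<1/4$, then $\mathcal I(w)\le we^{-X}$ for some $w\in[1,M]$ and some $X$ with $wX\gtrsim M\log M$.*

*Proof.* Choose a nonzero $v\in V$ orthogonal to the polynomials of degree less than $m$, and extend it to the line as $K*K^{-1}v$. Then $N(v)=\langle v,K^{-1}v\rangle\le\|v\|^2$. Normalize $v$ so that $N(v)=1$.

The part of $v$ with frequencies above $w_0$ has norm at most $s(w_0)^{1/2}<1/2$. The remaining part is therefore at distance at least $1/2$ from the polynomials of degree less than $m$. Taylor's formula and the Cauchy–Schwarz inequality give
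$$\frac1{2\pi}\int_{-w_0}^{w_0}\omega^{2m}s(\omega)\,d\omega\ge\frac{(m!)^2}4\ge\frac{\pi m}2\left(\frac me\right)^{2m}.$$
Hence $s(w)\ge(m/ew)^{2m}$ for some $w\in(0,w_0]$.

Suppose $w\ge1$. By (10) we may take $X=(m/2)\log(m/ew)$. The function $w\log(m/ew)$ increases on $[1,w_0]$, so $wX\gtrsim M\log M$.

Suppose $w<1$. Then (10) gives $\mathcal I(w)\le6\pi(ew/m)^m$. Let $k=\lfloor m/4\rfloor$ and divide $[-w,w]$ into $2k$ equal cells. In every second cell, choose a point $z_j$ with $|S(z_j)|^2\le k\mathcal I(w)/w$. Then $|z_i-z_j|\ge|i-j|w/k$. On $[-1,1]$, the absolute values of the Lagrange basis polynomials for these nodes have sum at most
$$\frac{(4k/w)^{k-1}}{(k-1)!}\le(4e^2/w)^{k-1}.$$
The polynomial interpolating $S$ at the nodes is therefore bounded on $[-1,1]$ by $C^mm^{-m/2}$, since the resulting power of $w$ is positive.

By (9), $|S^{(k)}(\omega)|=|\int_0^1\Gamma_0(t)t^ke^{i\omega t}dt|\lesssim k$ for $|\omega|\le1$. The interpolation error is thus $O(2^kk/k!)$ on $[-1,1]$. Altogether $\mathcal I(1)\le e^{-cm\log m}$, which proves the claim with $w=1$. ∎

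#### 4.3.4 The case $s(w_0)\ge1/4$

Put $\Lambda=\log(\lambda^{-1}M^{-2\beta_0})$. By (3), the assumption $s(w_0)\ge1/4$ implies $c_4(hw_0)^p\le\Lambda+C$. In particular, $\Lambda$ is bounded below. At $w=w_0(c_4/2c_2)^{1/p}$, the lower bound in (3) gives $s(w)\gtrsim e^{\Lambda/2}$. By (10),
$$\mathcal I(w)\le we^{-\Lambda/4+C}\quad\text{for some }w\in[1,M]\text{ with }w\sim M.\tag{22}$$
We now show that a small bias forces $\Lambda$ to be large.

**Lemma 6** *Assume $s(w_0)\ge1/4$.*

*(a) If $\alpha>2\beta_0$ and $\mathcal B_0\le M^{-\alpha}(\log M)^{\beta-1/2}$, then $\Lambda\gtrsim\log M$.*

*(b) In the setting of Theorem 1(b) or (c), if $\mathcal B\le M^{-\alpha}\ell(M)^{\beta-1/2}$, then $\Lambda\gtrsim\ell(M)$.*

*Proof.* (a) A fixed $(\beta+1)$-dimensional subspace of $C_c^\infty(0,1)$ contains a nonzero $u$ with $Eu\in\mathcal W_\beta$. For this $u$,
$$\|P(D)Eu\|\gtrsim\|Eu\|\ge\frac{\|u\|}{1+s(0)}.$$
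Hence $\mathcal B_0\gtrsim\min(1,\lambda)$, and $\Lambda\ge(\alpha-2\beta_0)\log M-C\log\log M$.

(b) Since $\tilde\Phi$ is nonincreasing, $s(\omega)\gtrsim M^{2\beta}(1+\omega^2)^{-\beta}$ for $|\omega|\le w_0$. By (5),
$$Q(v)\lesssim M^{-2\beta}\|v\|_{\beta,\mathbb R}^2.\tag{23}$$

We first bound combinations of $\Gamma_0$ and $\Gamma_1$ from below. Let $\psi(t)=\chi(Mt/\kappa)$, where $\chi\in C_c^\infty(-1,1)$, $\chi(0)=1$ and $\kappa$ is a constant. By (9) and (23), $b_i(\psi)^2\lesssim\kappa^{-\beta}$ whenever $M\ge\kappa$. For $\kappa$ large, we therefore have $\langle\Gamma_0,\psi\rangle\ge3/4$ and $|\langle\Gamma_1,\psi\rangle|\le1/4$, while $\|\psi\|\lesssim M^{-1/2}$. Testing against $\psi$ or its reflection gives $\|x\Gamma_1-y\Gamma_0\|\gtrsim M^{1/2}\max(|x|,|y|)$. By Lemma 2(a),
$$\|x\Gamma_1-y\Gamma_0\|_{\beta-1}\gtrsim M^{\beta-1/2}\max(|x|,|y|).\tag{24}$$

Next we find a function with a large endpoint residual. Fix an integer $k>\sigma+1$ and a function $\eta\in C_c^\infty(0,1)$ with unit norm and $k$ vanishing moments. Let $\Omega=M^{1/4}$. For $1\le w\le\Omega$, the function $\eta^w(t)=w^{1/2}\eta(wt)$ satisfies
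$$|\widetilde{\eta^w}(\omega)|^2\lesssim w^{-1}\min(|\omega|/w,\ w/|\omega|)^{2k}.$$
Thus $\langle\eta^w,K\eta^w\rangle\lesssim\lambda^{-1}w^{-2\beta}$. Since $\lambda\lesssim M^{-2\beta}$, (5) and (11) give
$$\lambda w^{2\beta}\lesssim Q(\eta^w)\le\frac1{2\pi}\int|S|^2|\widetilde{\eta^w}|^2.$$
Multiply by $w^{1-2\sigma}$ and sum over $w=1,2,4,\dots\le\Omega$. The result is
$$\lambda\sum_{w\le\Omega}w^{1-2\alpha}\lesssim\int\frac{|S(\omega)|^2\,d\omega}{(1+\omega^2)^\sigma(1+\omega^2/\Omega^2)}.$$
By duality, there is a real $u$ with $\|u\|_{\sigma,\mathbb R}\le1$, $\|u'\|_{\sigma,\mathbb R}\le\Omega$ and $b_0(u)^2\gtrsim\lambda\sum_{w\le\Omega}w^{1-2\alpha}$.

By (23), $\|Eu\|\lesssim M^{-\beta}$ and $\|Eu'\|\lesssim\Omega M^{-\beta}$. Inequality (12) with $x=\Omega$, together with (24), gives $M^{\beta-1/2}|b_0(u)|\lesssim\mathcal B+(\Omega/M)^\beta$. Therefore
$$e^{-\Lambda}\sum_{w\le\Omega}w^{1-2\alpha}\lesssim M\mathcal B^2+M^{-1/2}\le M^{1-2\alpha}\ell(M)^{2\beta-1}+M^{-1/2}.$$
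If $\alpha>1/2$, the sum is at least one, and $\Lambda\gtrsim\log M$. If $\alpha=1/2$, the sum has order $\log M$, and $\Lambda\gtrsim\log\log M$. ∎

### 4.4 Proof of Theorems 1–3

For the upper bounds, use (13) and (14) with
$$n=\left\{\epsilon^{-2}\ell(1/\epsilon)^{2\beta-1}\right\}^{1/(2\alpha+2\beta+1)}.$$
Then $\ell(n)\sim\ell(1/\epsilon)$ and $\mathcal B^2+\mathcal V\lesssim\epsilon^{4\alpha/(2\alpha+2\beta+1)}\ell(1/\epsilon)^\zeta$.

For the lower bounds, fix any $\lambda$ and $h$. Let $\mathcal B_*=\mathcal B$ in Theorem 1, and $\mathcal B_*=\mathcal B_0$ in Theorems 2 and 3. We may assume $\mathcal B_*^2\le\epsilon^{\alpha/(2\alpha+2\beta+1)}$, since otherwise there is nothing to prove. By (20), $\log M\gtrsim\log(1/\epsilon)$. In particular, $M$ is large and $\ell(M)\gtrsim\ell(1/\epsilon)$.

We claim that
$$\mathcal B_*\gtrsim M^{-\alpha}\ell(M)^{\beta-1/2}.\tag{25}$$
In Theorem 1(a) this is (20). In the other cases, if $s(w_0)<1/4$, it follows from Lemmas 4 and 5.

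Suppose instead that $s(w_0)\ge1/4$. Then either (25) holds with constant one, or Lemma 6 gives $\Lambda\gtrsim\ell(M)$. Here we use part (b) of the lemma for Theorem 1. We use part (a) for Theorems 2 and 3, where $\alpha>2\beta_0$. When $\Lambda\gtrsim\ell(M)$, (22) verifies the hypothesis of Lemma 4 with $L\gtrsim\ell(M)$, and (25) follows again.

Combining (20) and (25), the maximum risk is at least a constant times
$$M^{-2\alpha}\ell(1/\epsilon)^{2\beta-1}+\epsilon^2M^{2\beta+1}\gtrsim\epsilon^{\frac{4\alpha}{2\alpha+2\beta+1}}\,\ell(1/\epsilon)^{\zeta}.$$
The constants do not depend on $\lambda$ or $h$, which completes the proof. ∎
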